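\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Matroid Congestion Games with Weakly Monotone Aggregation: A Proof by One Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider matroid congestion games in which the players combine their resource costs by a common weakly monotone function. Feldotto, Leder, and Skopalik proved that these games have pure Nash equilibria, and that from every state some sequence of polynomially many best responses reaches one. We give a short, self-contained proof of both statements. The earlier arguments rely on the bijective or the symmetric exchange theorem for matroid bases. Ours applies the defining exchange axiom once. It carries over to player-specific aggregation functions, provided that they are jointly weakly monotone.
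\end{abstract}

\section{Introduction}

When selfish users share resources, the quality that a user experiences need not be the sum of what her resources contribute. It may be governed by the worst of them, or by something in between. Feldotto, Leder, and Skopalik~\cite{FLS17} capture such complementarities by congestion games in which an aggregation function turns the costs of a player's resources into her own cost.

For games whose strategy spaces are the bases of matroids, they determine which common aggregation functions guarantee a pure Nash equilibrium. These are the \emph{weakly monotone} functions, for which replacing one given cost value by another cannot be strictly helpful in one context and strictly harmful in another. Necessity follows from a matching pennies game. The substance of the characterization is the sufficiency theorem~\cite[Theorem~12]{FLS17}, which also provides best-response sequences of polynomial length.

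We give a simpler proof of this theorem. The original proof starts from a best response, repairs it, and shows that the result lowers a potential. We go in the opposite direction: the player minimizes the potential, and we show that this is a best response. Once all ties between resources have been broken, a single exchange is enough to see this.

\subsection{Related Work}

Rosenthal~\cite{RO73} introduces congestion games and their potential function. Ieong et al.~\cite{IE05} obtain polynomial convergence in singleton games by replacing each cost in this potential with its position in the sorted list of all costs. Ackermann et al.~\cite{AC08} extend the method to matroid games with additive costs.

Feldotto et al.~\cite{FLS17} observe that a weakly monotone function induces a total preorder on cost values, and they sort the costs by this preorder. We keep the preorder and, up to tie-breaking, the potential. To find a move that lowers the potential, they invoke the bijective exchange theorem of Brualdi~\cite{BR69} and modify a best response until all edges of an exchange graph are favorable. A further sequence of exchanges then shows that the decrease is strict.

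Takazawa~\cite{TA24} states weak monotonicity in the simpler form that we use below. He gives a simplified existence proof, which allows the cost of a resource to depend on the set of its users. The proof derives an improving single exchange from the symmetric exchange theorem~\cite{BR69} and then uses a lexicographic potential, following Ackermann et al.~\cite{AR09}. His theorem assumes that resource costs are non-decreasing with respect to the induced preorder, which is not required in~\cite{FLS17}, and it gives no polynomial bound on the number of steps.

Our lemma is a form of the classical fact that the greedy basis of a matroid is optimal for all monotone objectives at once, see Gale~\cite{GA68} and Edmonds~\cite{ED71}. Feldotto et al.\ use this fact to obtain equilibria for componentwise non-decreasing aggregation functions~\cite[Theorem~9]{FLS17}, and they derive the case of the maximum from the exchange axiom~\cite[Lemma~2]{FLS16}. Harks et al.~\cite{HKM20} likewise obtain equilibria of certain non-separable matroid games from an auxiliary separable game. We do not assume any of these results. Our proof of the lemma adapts the folklore argument that distinct edge weights make a minimum spanning tree unique, which looks at an extreme element of a symmetric difference.

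\subsection{Our Contribution}

Section~\ref{sec:main} proves \cite[Theorem~12]{FLS17} in full. For $n$ players, $m$ resources, matroids of rank $d$, and a common weakly monotone function, a suitable sequence of at most $n^2d(m-d)$ best responses reaches an equilibrium. The bound given in~\cite{FLS17} is $n^2m^2$. Our contribution is the proof: one extremal choice replaces the exchange theorem, the repair of best responses, and the separate argument for strict decrease.

Section~\ref{sec:general} shows that the argument also covers jointly weakly monotone player-specific functions and, under Takazawa's assumption on the resource costs, his existence theorem. Section~\ref{sec:approx} is independent of the rest. It shortens the estimate behind the theorem of~\cite{FLS17} on approximate equilibria for $L_p$ norms of non-negative costs.

\subsection{Model/Preliminaries}

There are players $N=\{1,\dots,n\}$ and a set $R$ of $m$ resources. Player $i$ has a strategy space $\Sigma_i\subseteq 2^R$, and resource $r$ has a cost function $c_r:\{1,\dots,n\}\to\mathbb{R}$. We do not need $c_r$ to be non-decreasing. In a state $S=(S_1,\dots,S_n)$, where $S_i\in\Sigma_i$, let $n_r(S)$ be the number of players who use $r$. We write $(B,S_{-i})$ for the state obtained by replacing $S_i$ with $B$.

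A non-empty family $\Sigma\subseteq 2^R$ of sets of equal size $d$ is the family of \emph{bases of a matroid} of rank $d$ if it satisfies the \emph{exchange axiom}: for all $C,C'\in\Sigma$ and $r\in C\setminus C'$, there is an $r'\in C'\setminus C$ with $C-r+r'\in\Sigma$. Here $C-r+r'$ stands for $(C\setminus\{r\})\cup\{r'\}$. In a \emph{matroid congestion game}, each $\Sigma_i$ is such a family, of some rank $d_i$.

The \emph{aggregation function} of player $i$ is a symmetric function $f_i:\mathbb{R}^{d_i}\to\mathbb{R}$, or equivalently a function of sorted vectors. Her cost is
\[
c_i(S)=f_i\bigl((c_r(n_r(S)))_{r\in S_i}\bigr).
\]
A \emph{best response} of $i$ is a strategy $B\in\Sigma_i$ that minimizes $c_i(B,S_{-i})$. In a \emph{best-response improvement step}, a player who is not playing a best response switches to one. A state that admits no such step is a \emph{pure Nash equilibrium (PNE)}.

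For a symmetric function $f:\mathbb{R}^d\to\mathbb{R}$, define
\begin{equation}\label{eq:order}
x\preceq y \quad\Longleftrightarrow\quad f(v,x)\le f(v,y)\ \text{ for all } v\in\mathbb{R}^{d-1}.
\end{equation}
This relation is reflexive and transitive. The function $f$ is \textbf{weakly monotone} if $x\preceq y$ or $y\preceq x$ holds for all $x,y$. The definition in~\cite{FLS17} says that there are no $x<y$ and $u,v\in\mathbb{R}^{d-1}$ with $f(u,y)<f(u,x)$ and $f(v,x)<f(v,y)$. This is the same condition, since such $u$ and $v$ exist exactly when $x\not\preceq y$ and $y\not\preceq x$. Nothing below changes if all resource costs and all arguments of aggregation functions are restricted to be non-negative.

\section{Existence of Pure Nash Equilibria in Matroid Games}\label{sec:main}

We start with the only fact about matroids that we need. Given $w:R\to\mathbb{R}$, the weight of a set $B$ is $w(B)=\sum_{r\in B}w(r)$.

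\begin{lemma}\label{lem:basis}
Let $\Sigma$ be the family of bases of a matroid on $R$, and let $w:R\to\mathbb{R}$ be injective. Suppose that $g:\Sigma\to\mathbb{R}$ does not increase when a basis is turned into another basis by exchanging one element for a lighter one. Then every basis of minimum weight minimizes $g$.
\end{lemma}

\begin{proof}
Let $A$ be a lightest basis, and let $B$ be lightest among the minimizers of $g$. Suppose that $A\neq B$. Let $r$ be the heaviest element of the symmetric difference $A\triangle B$, and let $C\in\{A,B\}$ be the basis that contains it. The exchange axiom gives a basis $C-r+r'$ with $r'\in (A\triangle B)\setminus C$. Since $w(r')<w(r)$, this basis is strictly lighter than $C$, and its $g$-value is at most $g(C)$. This contradicts the choice of $A$ if $C=A$, and the choice of $B$ if $C=B$. Hence $A=B$.
\end{proof}

The theorem follows by taking the weights from Rosenthal's potential.

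\begin{theorem}[{cf.~\cite[Theorem~12]{FLS17}}]\label{thm:main}
Consider a matroid congestion game whose players share a weakly monotone aggregation function $f:\mathbb{R}^d\to\mathbb{R}$. From every state, some sequence of at most $n^2d(m-d)$ best-response improvement steps leads to a PNE. In particular, a PNE exists.
\end{theorem}

\begin{proof}
As $\preceq$ is total and transitive, we can list the $nm$ pairs $(r,k)\in R\times\{1,\dots,n\}$ in $\preceq$-non-decreasing order of $c_r(k)$, breaking ties arbitrarily. Let $\pi(r,k)$ be the position of $(r,k)$ in this list, and put
\[
\Phi(S)=\sum_{r\in R}\ \sum_{k=1}^{n_r(S)}\pi(r,k).
\]

Suppose that player $i$ is not playing a best response in $S$. Let $k_r=1+|\{j\neq i: r\in S_j\}|$ and $w(r)=\pi(r,k_r)$. Then $w$ is injective, and for every $B\in\Sigma_i$,
\[
\Phi(B,S_{-i})-\Phi(S)=w(B)-w(S_i)
\qquad\text{and}\qquad
c_i(B,S_{-i})=f\bigl((c_r(k_r))_{r\in B}\bigr).
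\]
If $w(r')<w(r)$, then $c_{r'}(k_{r'})\preceq c_r(k_r)$, so by~\eqref{eq:order} exchanging $r$ for $r'$ in a basis never raises the cost of $i$. By Lemma~\ref{lem:basis} with $g(B)=c_i(B,S_{-i})$, every lightest basis is a best response. In particular, $S_i$ is not a lightest basis. Switching to a lightest basis is therefore a best-response improvement step, and it lowers $\Phi$ by at least $1$.

Such a step is available in every state that is not a PNE. Each value of $\Phi$ is a sum of $D=nd$ distinct numbers from $\{1,\dots,nm\}$, so any two values differ by at most $D(nm-D)=n^2d(m-d)$. This bounds the number of steps.
\end{proof}

\section{General Aggregation and Cost Functions}\label{sec:general}

The proof uses $f$ only through the relation $\preceq$, so the players may have different functions. For a set $\mathcal{F}$ of aggregation functions, possibly with different numbers of arguments, let $x\preceq y$ mean that $f(v,x)\le f(v,y)$ for all $f\in\mathcal{F}$ and all $v$. This relation is again reflexive and transitive. We call $\mathcal{F}$ \textbf{jointly weakly monotone} if it is total.

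\begin{corollary}\label{cor:joint}
Consider a matroid congestion game in which $\{f_1,\dots,f_n\}$ is jointly weakly monotone, and let $D=\sum_{i\in N}d_i$. From every state, some sequence of at most $D(nm-D)$ best-response improvement steps leads to a PNE.
\end{corollary}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:main} with this $\preceq$ and this $D$, and with $f_i$ in place of $f$.
\end{proof}

The corollary contains \cite[Theorem~9]{FLS17}, where all $f_i$ are componentwise non-decreasing, so that $x\le y$ implies $x\preceq y$. It also contains \cite[Corollary~13]{FLS17}, where all $f_i$ induce the same total preorder. The matching pennies construction of \cite[Theorem~11]{FLS17} shows that the condition is exact. We include it in the appendix.

\begin{proposition}\label{prop:converse}
If $\mathcal{F}$ is not jointly weakly monotone, then some two-player matroid congestion game with non-decreasing resource costs and aggregation functions from $\mathcal{F}$ has no PNE.
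\end{proposition}

We next turn to \emph{set-functional costs}. Here $c_r$ is defined on $2^N$, and the cost of $r$ in state $S$ is $c_r(N_r(S))$, where $N_r(S)$ is the set of its users. For a common aggregation function, the following result is due to Takazawa~\cite[Theorem~3.3]{TA24}.

\begin{theorem}\label{thm:set}
Consider a matroid congestion game with set-functional costs in which $\{f_1,\dots,f_n\}$ is jointly weakly monotone. If $c_r(X)\preceq c_r(Y)$ for all $r\in R$ and $X\subseteq Y\subseteq N$, then the game has a PNE.
\end{theorem}

The proof, given in the appendix, writes the lexicographic potential of~\cite{AR09,TA24} as a sum of powers of two. Lemma~\ref{lem:basis} then applies as before, so the symmetric exchange theorem is not needed here either.

\section{Approximate Equilibria for $L_p$ Norms}\label{sec:approx}

Finally, let the strategy spaces be arbitrary and the resource costs non-negative. The cost of player $i$ is now the $L_{p_i}$ norm of the vector of her resource costs. A move of $i$ from $S$ to $S'$ is a \emph{$\beta$-improvement step} if $c_i(S)>\beta\, c_i(S')$. A state without such a move is a \emph{$\beta$-approximate PNE}.

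\begin{theorem}[{\cite[Theorem~4]{FLS17}}]\label{thm:approx}
In this setting, suppose that $1\le p\le p_i\le q<\infty$ for all $i$ and that every strategy has at most $d\ge1$ resources. Let $\beta=d^{\frac12(\frac1p-\frac1q)}$. Then every sequence of $\beta$-improvement steps is finite, so a $\beta$-approximate PNE exists.
\end{theorem}

The proof in the appendix keeps the potential and the idea of~\cite{FLS17}. It only replaces their calculation by one chain of norm inequalities.

\section{Conclusion}

In a matroid game with jointly weakly monotone aggregation functions, the players can agree on one strict ranking of all pairs of a resource and a congestion level. The exchange axiom shows that a lightest basis under this ranking is a best response, and Rosenthal's potential does the rest. As in~\cite{FLS17}, the polynomial bound concerns suitably chosen best responses. We make no claim about arbitrary ones, nor about polynomial convergence for set-functional costs.

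\appendix
\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:converse}}
\begin{proof}
Take incomparable values $x<y$. There are $f_1,f_2\in\mathcal{F}$, possibly equal, and vectors $u,v$ with
\[
f_1(u,y)<f_1(u,x)\qquad\text{and}\qquad f_2(v,x)<f_2(v,y).
\]
Give player~1 private resources whose constant costs are the entries of $u$, and do the same for player~2 with $v$. Add two shared resources, each with cost $x$ for one user and $y$ for two. A strategy consists of all private resources of the player and exactly one shared resource. The two strategies of a player differ by one exchange, so they are the bases of a matroid. If the players choose different shared resources, player~1 gains by switching. If they choose the same one, player~2 does.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:set}}
\begin{proof}
List the pairs $(r,X)\in R\times 2^N$ in $\preceq$-non-decreasing order of $c_r(X)$. Among tied pairs, put those with smaller $|X|$ first, and break the remaining ties arbitrarily. The positions then satisfy $\pi(r,X)<\pi(r,Y)$ whenever $X\subsetneq Y$. Let $S$ minimize
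\[
\Psi(S)=\sum_{r\in R}2^{\pi(r,N_r(S))}.
\]
Fix a player $i$, and put
\[
X_r=N_r(S)\setminus\{i\},\qquad a_r=\pi(r,X_r\cup\{i\}),\qquad w(r)=2^{a_r}-2^{\pi(r,X_r)}.
\]
Then $\Psi(B,S_{-i})-\Psi(S)=w(B)-w(S_i)$ for all $B\in\Sigma_i$, so $S_i$ is a lightest basis. The $a_r$ are distinct integers, and $2^{a_r-1}\le w(r)<2^{a_r}$. Hence $w$ is injective, and $w(r')<w(r)$ implies $a_{r'}<a_r$ and thus $c_{r'}(X_{r'}\cup\{i\})\preceq c_r(X_r\cup\{i\})$. Lemma~\ref{lem:basis} therefore applies to $g(B)=c_i(B,S_{-i})$ and shows that $S_i$ is a best response.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}
\begin{proof}
For $1\le a\le b<\infty$ and $x\in\mathbb{R}_{\ge0}^d$, we have
\[
\|x\|_b\le\|x\|_a\le d^{\frac1a-\frac1b}\|x\|_b.
\]
For the first inequality, scale a non-zero $x$ to $\|x\|_a=1$ and use $x_j^b\le x_j^a$. The second is Jensen's inequality for $t\mapsto t^{b/a}$.

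Define $z$ by $\frac1z=\frac12(\frac1p+\frac1q)$, and let $\Phi_z(S)=\sum_{r\in R}\sum_{k=1}^{n_r(S)}c_r(k)^z$. Let $x$ and $y$ be the vectors of resource costs of player $i$ before and after a move, padded with zeros to length $d$. The move changes $\Phi_z$ by $\|y\|_z^z-\|x\|_z^z$. Put $\delta=\frac1{p_i}-\frac1z$, so that $d^{|\delta|}\le\beta$. If the move does not lower $\Phi_z$, then
\[
\|x\|_{p_i}\le d^{\max\{\delta,0\}}\|x\|_z\le d^{\max\{\delta,0\}}\|y\|_z\le d^{|\delta|}\|y\|_{p_i}\le\beta\|y\|_{p_i}.
\]
Thus every $\beta$-improvement step lowers $\Phi_z$. As there are finitely many states, every sequence of such steps is finite.
\end{proof}

\end{document}
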